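# Time-inconsistent Planning: For Whom Is a Motivating Path Easy to Find?

Claude

*Autonomous unpublished manuscript*

## Abstract

A present-biased agent may abandon a project that he once found worthwhile. A task designer can counter this by removing options, most simply by leaving a single path through the task graph. Fomin and Strømme showed that such a *motivating path* can be found in linear time, whereas allowing one branching vertex makes the problem NP-complete. Their agent treats all future days alike. We ask for which agents a motivating path remains easy to find.

We answer this for log-convex discount functions, a class which contains the exponential, quasi-hyperbolic and hyperbolic ones. For a fixed polynomial-time computable function in this class there are three cases. If it is eventually exponential, the problem is polynomial-time solvable. If it is not, but satisfies a linear recurrence, the problem is NP-complete and the least reward admits an FPTAS. In every other case, including hyperbolic discounting, there is neither an FPTAS nor a pseudo-polynomial algorithm unless FPT = W[1].

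Nevertheless, one algorithm approximates the least reward within $1+\varepsilon$ for every log-convex discount function, in time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}$ times a fixed polynomial. When the discount function is part of the input, the first factor cannot be reduced to $2^{o(1/\sqrt\varepsilon)}$ under the Exponential Time Hypothesis, and without log-convexity every constant ratio below 2 is NP-hard.

## 1 Introduction

Behavioral economics explains many abandoned plans by the way people weigh delayed costs against immediate ones. A *discount function* $D$ gives the weight $D(j)$ of an event $j$ days ahead. Unless $D$ is exponential, the mere passage of time can reverse a preference [1].

Several such functions are in common use. Akerlof's agent [2] has a salience factor $b$, which corresponds to $D=(1,1/b,1/b,\dots)$. The quasi-hyperbolic agent [3] has $D=(1,\beta\delta,\beta\delta^2,\dots)$, and the hyperbolic agent has $D(j)=1/(1+\alpha j)$. All of them mind an additional day of delay less, or equally, the further away it is. This property is called *decreasing impatience*, and it amounts to log-convexity of $D$ [4].

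Kleinberg and Oren [5] placed Akerlof's agent in a task graph. Fomin and Strømme [6] measured the simplicity of a motivating subgraph by its number of branching vertices, and proved that zero is the only polynomial case unless P = NP. Their algorithm for that case keeps one best continuation from each vertex. The next example shows that a hyperbolic agent need not have one.

### 1.1 Example

Alice discounts by $D(j)=1/(1+j)$. On Friday she receives a certificate worth 130, provided that she has taken a quiz and written a report. The quiz costs 12 and is held on Monday or Tuesday. The report costs 42 on Wednesday or 60 on Thursday.

Her teacher fixes the schedule. Each morning Alice quits if the discounted remaining costs exceed the discounted reward. The table shows the least reward for which she continues.

| Quiz | Report | Mon | Tue | Wed | Thu |
|---|---|---|---|---|---|
| Mon | Wed | 130 | 84 | 126 | 0 |
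| Mon | Thu | **135** | 80 | 90 | 120 |
| Tue | Wed | 100 | **132** | 126 | 0 |
| Tue | Thu | 105 | 128 | 90 | 120 |

After a Monday quiz only the early report works, and after a Tuesday quiz only the late one does. Alice ranks the two endings differently on different days, so neither can be discarded in advance.

### 1.2 Formal model

An instance consists of an acyclic digraph $G$ with $n$ vertices, weights $w:E(G)\to\mathbb Q_{\ge0}$, and vertices $s\ne t$ such that $t$ is reachable from $s$. We write $[m]=\{1,\dots,m\}$.

A *discount function* is a non-increasing function $D:\mathbb Z_{\ge0}\to\mathbb Q_{>0}$ with $D(0)=1$. It is *log-convex* if $D(j+1)/D(j)$ is non-decreasing. Each edge takes one day, and the reward arrives on the day after the last edge.

We number the edges of a path **backwards from the target**. Let $P$ be a path to $t$ with $m$ edges, and let $x_a$ be the weight at *position* $a$, so that $x_1$ belongs to the last edge. With $h$ edges remaining, the agent continues for reward $r$ if and only if $\sum_{a\le h}D(h-a)x_a\le D(h)r$. Accordingly, define

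$$K(h,a)=\frac{D(h-a)}{D(h)},\qquad \zeta_h(P)=\sum_{a=1}^{\min(h,m)}K(h,a)\,x_a,\qquad \rho(P)=\max_{h\le m}\zeta_h(P).$$

The path is *motivating* if $\rho(P)\le r$. For Akerlof's agent and $h\le m$, we have $\zeta_h=bx_h+x_{h-1}+\dots+x_1$, which is the perceived cost used in [6].

> **Motivating Path**
> **Input:** An instance $(G,w,s,t)$ and a reward $r$.
> **Question:** Is there an $s$-$t$ path $P$ with $\rho(P)\le r$?

Approximation always refers to $\mathrm{OPT}=\min_P\rho(P)$, taken over $s$-$t$ paths. An FPTAS finds a path with $\rho(P)\le(1+\varepsilon)\mathrm{OPT}$ in time polynomial in the input size and $1/\varepsilon$. A pseudo-polynomial algorithm takes integer weights and runs in time polynomial in the input size and their sum.

**Observation 1.1.** *If $D$ is log-convex, then $K(h+1,a)\le K(h,a)$ for all $h\ge a\ge0$.*

This restates the inequality $D(h+1-a)/D(h-a)\le D(h+1)/D(h)$.

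**Definition 1.2 (Order).** The *order* of $D$ is the least $q\ge1$ for which there are $j_0\ge0$ and reals $c_0,\dots,c_{q-1}$ with

$$D(j+q)=\sum_{i=0}^{q-1}c_iD(j+i)\qquad\text{for all }j\ge j_0. \tag{1}$$

The order is infinite if there is no such $q$.

Akerlof's agent and the quasi-hyperbolic agent have order 1. A mixture of $q$ distinct exponentials has order $q$. The hyperbolic agent with $\alpha>0$ has infinite order, because the shifts of $1/(1+\alpha j)$ are rational functions with distinct poles.

### 1.3 Previous work

For Akerlof's agent, finding a motivating subgraph is NP-complete, as shown by Tang et al. [7] and by Albers and Kraft [8]. The latter also propose extending the model to quasi-hyperbolic discounting.

The closest work is that of Fomin and Strømme [6]. Besides their dichotomy, they give a pseudo-polynomial algorithm for every fixed number of branching vertices. Later parameterized studies of guiding an agent [9, 10] keep the same discount function. We know of no earlier study of motivating paths under general discounting.

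Alur et al. [11] study shortest paths under combined forms of discounting, where the objective is evaluated once for the whole path. Our problem has one objective for each day, and is thus a structured min-max path problem. The general min-max path problem is NP-hard with two objectives [12] and has an FPTAS with any fixed number of them [13]. With arbitrarily many, it has no constant-factor approximation under standard assumptions. Li, Xu and Zhang [14] obtain a polylogarithmic ratio in quasi-polynomial time.

Our approximation scheme borrows two ideas. Guessing a staircase-shaped load at each cut of a recursion comes from the quasi-polynomial scheme of Bansal et al. [15] for unsplittable flow. Grouping times at which a decay function is nearly constant was used by Cohen and Strauss [16] for data streams. The additional step here is a choice of cuts that makes old staircases constant, which yields a fixed polynomial running time.

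### 1.4 Our contribution

Our first result is that the order of $D$ determines the complexity of the problem.

**Theorem 1.3.** *Fix a log-convex discount function $D$ such that $D(j)$ is computable in time polynomial in $j$.*

1. *If $D$ has order 1, then an optimal path can be found in polynomial time.*
2. *If $D$ has finite order at least 2, then Motivating Path is NP-complete and has an FPTAS.*
3. *If $D$ has infinite order, then there is neither an FPTAS nor a pseudo-polynomial algorithm, unless FPT = W[1].*

Under this assumption, neither algorithm of [6] has a counterpart for the hyperbolic agent. The reason is that his evaluations on different days can encode arbitrarily many independent objectives. Our main algorithmic result shows that the problem is still much easier to approximate than a general min-max path problem.

**Theorem 1.4.** *There is an algorithm which, given an instance, the values $D(0),\dots,D(n)$ of a log-convex discount function, and $\varepsilon\in(0,1/2]$, finds an $s$-$t$ path with $\rho(P)\le(1+\varepsilon)\mathrm{OPT}$. Its running time is*

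$$2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}\cdot|\mathrm{input}|^{O(1)},$$

*where the implied constants are absolute.*

Finally, both the hypothesis on $D$ and an exponential dependence on a power of $1/\varepsilon$ are needed. We refer to [17] for W[1] and the Exponential Time Hypothesis (ETH).

**Theorem 1.5.** *Let $D(0),\dots,D(n)$ be part of the input.*

1. *Under ETH, no algorithm approximates OPT within $1+\varepsilon$ for all log-convex $D$ in time $2^{o(1/\sqrt\varepsilon)}\cdot|\mathrm{input}|^{O(1)}$.*
2. *If $D$ need not be log-convex, then approximating OPT within any constant below 2 is NP-hard.*

## 2 A trichotomy (proof of Theorem 1.3)

In this section and the next, $D$ is log-convex.

### 2.1 Algorithms for finite order

For order 1 we extend the exchange argument of [6].

**Lemma 2.1.** *If $D$ has order 1, then an optimal path can be found in polynomial time.*

*Proof.* Let $D(j+1)=\delta D(j)$ for $j\ge j_0$, where we may take $j_0\ge1$. Call two paths to $t$ *alike* if they have the same number $p$ of edges and begin with the same $\min(p,j_0)$ edges. Such paths $P,Q$ differ only at positions $a\le p-j_0$. Hence, for $h\ge p$,

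$$D(h)\bigl(\zeta_h(P)-\zeta_h(Q)\bigr)=\delta^{h-p}D(p)\bigl(\zeta_p(P)-\zeta_p(Q)\bigr).$$

So if $Q$ is motivating and $\zeta_p(Q)\le\zeta_p(P)$, then $Q$ can replace $P$ as the suffix of any motivating path.

Fix $r$, and let $\mathcal S_0$ consist of the trivial path at $t$. To obtain $\mathcal S_p$, prepend an edge to the members of $\mathcal S_{p-1}$ in all possible ways and discard the non-motivating results. From each class of alike paths, keep one with least $\zeta_p$. Then $|\mathcal S_p|\le n^{j_0+1}$.

By induction on $p\le m$, if there is a motivating $s$-$t$ path with $m$ edges, then there is one with a suffix in $\mathcal S_p$. This solves the decision problem. The values $\rho(P)$ have a common denominator of polynomial bit length, so binary search finds the optimum. ∎

Both approximation schemes use the following normalization.

**Lemma 2.2.** *Suppose that a procedure returns an $s$-$t$ path with $\rho\le\gamma$ whenever $\mathrm{OPT}\le1$. Then $(n/\varepsilon)^{O(1)}$ calls to it give a $(1+\varepsilon)\gamma$-approximation.*

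*Proof.* First test for a path of weight zero. If there is none, let $\mu=\max_a x_a/D(a)>0$ for an optimal path. Since $K(a,a)=1/D(a)$, Observation 1.1 gives $\mu\le\mathrm{OPT}\le n\mu$.

Hence one of the positive numbers $(1+\varepsilon)^iw(e)/D(a)$, with $e\in E(G)$, $a\in[n]$ and $0\le i\le\lceil\log_{1+\varepsilon}n\rceil$, lies in $[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$. For each of them, divide all weights by it and call the procedure. Return the best path found. ∎

**Lemma 2.3.** *If $D$ has finite order $q$, then there is an FPTAS.*

*Proof.* The *profile* of a $p$-edge path $P$ to $t$ is the vector $(\zeta_h(P))_{p\le h\le n}$. By (1), all shifts of $D$ lie in the span of its first $d=j_0+q$ shifts. For fixed $p$, the profiles therefore lie in a space of dimension at most $d$. We measure distances in the maximum norm, and assume $\varepsilon\le1$.

Build sets $\mathcal S_p$ by prepending edges as before, but discard the paths with $\rho>1+\varepsilon$. For each starting vertex, keep a maximal family of the remaining paths whose profiles are pairwise more than $\varepsilon/n$ apart. These profiles have norm at most 2 by Observation 1.1. Comparing volumes shows that each family has at most $(1+4n/\varepsilon)^d$ members.

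Let $P^*$ be an $s$-$t$ path with $\rho(P^*)\le1$. We claim that $\mathcal S_p$ contains a path with the same start as the $p$-edge suffix of $P^*$, and with profile within $p\varepsilon/n$ of that suffix's profile.

This is trivial for $p=0$. Prepending the next edge of $P^*$ to both paths does not increase the distance between their profiles. The extended path thus has $\zeta_{p+1}\le1+\varepsilon$ and is not discarded. Some retained path with the same start is within $\varepsilon/n$ of it, which proves the claim.

We therefore find an $s$-$t$ path with $\rho\le1+\varepsilon$, and Lemma 2.2 applies. ∎

### 2.2 Hardness beyond order 1

Both hardness results pass through the following problem.

> **Vector Choice**
> **Input:** Non-empty lists $\mathcal L_1,\dots,\mathcal L_g\subseteq\{-B,\dots,B\}^q$, where $B\ge1$ and $q\ge2$.
> **Question:** Can one vector be chosen from each list so that every coordinate of their sum is at most 0?

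We can also require the sum to equal zero, by replacing each vector $y$ with $(y,-y)$.

Let $v_j=(D(j),\dots,D(j+q-1))$. An interval $Y$ of positive integers is a *$q$-window* if the vectors $v_j$ with $j\in Y$ span $\mathbb R^q$.

**Lemma 2.4.** *Given an instance of Vector Choice and a partition of $[T]$ into consecutive $q$-windows $Y_1,\dots,Y_g$, we can construct, in time polynomial in $T$ and the input size, a task graph and a reward $r$ such that $\mathrm{OPT}\le r$ for yes-instances and $\mathrm{OPT}\ge r+1$ for no-instances.*

*Moreover, $r$ and all weights are multiples of $1/C$ and are at most $CB$, for an integer $C$ computable from $D$, $q$ and the windows alone.*

*Proof.* For each window $Y_i$, fix a rational linear map $y\mapsto(\xi_j(y))_{j\in Y_i}$ such that $\sum_{j\in Y_i}\xi_j(y)v_j=y$. Choose a positive integer $C_0$, depending only on these maps, such that $X=C_0B$ bounds every $|\xi_j(y)|$ for $y\in\{-B,\dots,B\}^q$. Put

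$$r=2X\sum_{a\le T}K(a,a).$$

Set $\bar x_a=X$ for $a\le T$. For $h=T+1,\dots,T+q$ in turn, define $\bar x_h$ by $\sum_{a\le h}K(h,a)\bar x_a=r$. These numbers are non-negative, since inductively

$$\sum_{a<h}K(h,a)\bar x_a\le\sum_{a<h}K(h-1,a)\bar x_a\le r.$$

The graph starts at $s$ with a path whose weights are $\bar x_{T+q},\dots,\bar x_{T+1}$. It continues with $g$ bundles in series, the last ending at $t$. Bundle $i$ consists of internally disjoint paths, one for each $y\in\mathcal L_i$. The path for $y$ has weights $X+\xi_j(y)$ for $j\in Y_i$, in increasing order of $j$. The edge with index $j$ thus has position $T+1-j$ and weight in $[0,2X]$.

Consider an $s$-$t$ path $P$ whose chosen vectors sum to $(u_0,\dots,u_{q-1})$. For $h\le T$, we have $\zeta_h(P)\le r$ by the choice of $r$. For $h=T+1+i$ with $0\le i<q$,

$$\zeta_h(P)=r+\frac1{D(h)}\sum_{j\le T}\xi_jD(j+i)=r+\frac{u_i}{D(h)}.$$

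Since $u_i$ is an integer and $D(h)\le1$, this gives the gap.

The last assertion holds because $r$ and each $\bar x_a$ are fixed rational multiples of $B$, and each $\xi_j$ is a fixed rational linear form. ∎

**Lemma 2.5.** *If $D$ has finite order $q_0\ge2$, then Motivating Path is NP-complete.*

*Proof.* A motivating path can be verified in polynomial time. For hardness, we first show that any $q_0$ consecutive integers greater than $j_0$ form a 2-window. Otherwise, for some $\delta$, the sequence $D(j+1)-\delta D(j)$ vanishes at all of them. This sequence also satisfies (1), so it vanishes from then on. Then $D$ has order 1, a contradiction.

Thus $[j_0+gq_0]$ can be partitioned into $g$ windows. Given a Subset Sum instance with target $W$, create a list $\{(0,0),(x,-x)\}$ for each number $x$, and one list $\{(-W,W)\}$. Now apply Lemma 2.4. ∎

**Lemma 2.6.** *If $D$ has infinite order, then an FPTAS or a pseudo-polynomial algorithm implies FPT = W[1].*

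*Proof.* For all $q$ and $j_1$, the vectors $v_j$ with $j\ge j_1$ span $\mathbb R^q$. Indeed, a non-zero vector orthogonal to all of them would give a recurrence (1), because $D$ is positive. By computing ranks, we can therefore find $g$ consecutive $q$-windows in time depending only on $g$ and $q$.

We use the standard encoding of the W[1]-hard problem $\ell$-Clique as a vector sum (cf. [18]). Let the graph have vertex set $[B]$ and at least one edge. The coordinates are the ordered pairs of distinct elements of $[\ell]$, and unspecified entries are zero.

- For each $i\in[\ell]$, create a list with one vector for each vertex $u$. It has entry $u$ in all coordinates $(i,j)$.
- For each $i<j$, create a list with one vector for each ordered pair $(u,v)$ of adjacent vertices. It has entry $-u$ at $(i,j)$ and $-v$ at $(j,i)$.

A choice with sum zero exists exactly when there is an $\ell$-clique. After doubling the coordinates, we apply Lemma 2.4. The numbers $g,q,T,C$ depend only on $\ell$.

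An FPTAS with $\varepsilon=1/(2r)$ now decides $\ell$-Clique in time $f(\ell)B^{O(1)}$ for a computable $f$. So does a pseudo-polynomial algorithm, after the weights and reward are multiplied by $C$. ∎

Lemmas 2.1, 2.3, 2.5 and 2.6 prove Theorem 1.3.

## 3 An approximation scheme (proof of Theorem 1.4)

We divide the positions of the path recursively. At each cut, we guess a staircase that bounds how much the edges on one side weigh on the days on the other side. Remembering the staircases of all ancestors would take quasi-polynomial time. We will choose the cuts so that all but the most recent staircases are constant on the current interval, and can be stored as one number.

Assume that $1/\varepsilon$ is an integer and $\varepsilon\le1/16$. We try every number $m$ of edges. The case $m=1$ is trivial, so fix $2\le m<n$. We will find an $s$-$t$ path with $\rho\le1+8\varepsilon$ whenever an $m$-edge one has $\rho\le1$. Define

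$$\theta=\frac\varepsilon m,\qquad \Lambda=\Bigl\lceil\log_2\frac m\varepsilon\Bigr\rceil,\qquad \kappa(h,a)=\frac{D(h-a)D(a)}{D(h)}\quad(0\le a\le h).$$

Then $\kappa(a,a)=1$, and $\kappa$ is non-increasing in $h$, so $0<\kappa\le1$. By log-convexity, $-\ln\kappa(h,a)$ is concave in $a$.

The *size* of an edge $e$ at position $a$ is $w(e)/D(a)$, rounded up to a multiple of $\theta$. A path $P$ with sizes $z_1,\dots,z_m$ satisfies

$$\zeta_h(P)\le\sum_{a\le h}\kappa(h,a)z_a\le\zeta_h(P)+\varepsilon. \tag{2}$$

If $\rho(P)\le1$, then every $z_a\le1$. We consider only paths with sizes at most 1.

### 3.1 Choosing the cuts

An integer $c$ *splits* an interval if the interval contains both $c$ and $c+1$. Let $N=9\Lambda^3/\varepsilon^2$.

**Lemma 3.1.** *For each $c\in[m-1]$, we can compute a set $\Gamma_c$ of at most $N$ integers and a function $\kappa_c(h,a)$, defined for $1\le a\le c<h\le m$, such that:*

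1. *$\kappa\le\kappa_c\le e^{2\varepsilon}(\kappa+\theta)$;*
2. *$\kappa_c$ is non-increasing in $h$;*
3. *in each variable, $\kappa_c$ is constant on every interval that no element of $\Gamma_c$ splits.*

*The computation takes time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Fix $h>c$. The function $\psi(a)=-\ln\max\{\kappa(h,a),\theta\}$ is a minimum of two concave functions, so it is concave on $\{0,\dots,h\}$. Its values lie in $[0,\Lambda]$. Since its increments are non-increasing,

$$-\frac{\Lambda}{h-a}\le\frac{\psi(h)-\psi(a)}{h-a}\le\psi(a+1)-\psi(a)\le\frac{\psi(a+1)-\psi(0)}{a+1}\le\frac\Lambda{a+1}.$$

For $1\le a<c$, we therefore have $|\psi(a+1)-\psi(a)|\le\tau_a$, where $\tau_a=\Lambda/a+\Lambda/(c-a)$ does not depend on $h$. The sum of all $\tau_a$ is at most $2\Lambda(1+\ln m)\le2\Lambda^2$.

Scan $a=1,\dots,c-1$, adding $\tau_a$ to a running sum. Whenever the sum exceeds $\varepsilon$, put $a$ in $\Gamma_c$ and reset the sum to zero. This divides $[c]$ into at most $1+2\Lambda^2/\varepsilon$ cells. For every $h$, the value $\max\{\kappa(h,a),\theta\}$ varies by a factor of at most $e^\varepsilon$ within a cell.

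Let $\kappa_c(h,a)$ be the maximum of this value over the cell of $a$, rounded up to an integer power of $1+\varepsilon$. Properties 1 and 2 follow.

On each cell, $\kappa_c$ is monotone in $h$ and lies in $[\theta,1]$. It therefore changes between $h$ and $h+1$ for at most $2\Lambda/\varepsilon$ values of $h$. Adding these values to $\Gamma_c$ gives property 3, and $|\Gamma_c|\le(1+2\Lambda^2/\varepsilon)(1+2\Lambda/\varepsilon)\le N$. ∎

A *cut tree* is a binary tree of intervals with root $[m]$ and singleton leaves. Each inner node $I$ has a cut $c(I)$ that splits it. Its children are $I^-=\{a\in I:a\le c(I)\}$ and $I^+=I\setminus I^-$. We write $\Gamma_I$ and $\kappa_I$ for $\Gamma_{c(I)}$ and $\kappa_{c(I)}$. Put

$$H=\lfloor\log_{3/2}(6Nm)\rfloor+1=O(\Lambda),\qquad \Delta=\lfloor\log_{3/2}(6N)\rfloor+1=O(\log(\Lambda/\varepsilon)).$$

**Lemma 3.2.** *In time polynomial in the input size and $1/\varepsilon$, we can construct a cut tree of height at most $H$ in which no element of $\Gamma_I$ splits a descendant $\Delta$ or more levels below $I$.*

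*Proof.* We build the tree from the root. For a node $J$ of depth $d$, give each integer $c$ that splits $J$ the weight

$$\omega_J(c)=\frac{(3/2)^d}{m}+\sum_{\substack{I\text{ proper ancestor of }J\\ c\in\Gamma_I}}(3/2)^{d-\operatorname{depth}(I)}.$$

Let $\Omega(J)$ be the total weight. Choose $c(J)$ to be a weighted median, so that the smaller integers and the larger integers each weigh at most $\Omega(J)/2$.

When passing to a child $J'$, we add 1 to the weights of at most $N$ integers and then multiply all weights by $3/2$. Hence

$$\Omega(J')\le\tfrac32\bigl(\tfrac12\Omega(J)+N\bigr).$$

The root has total weight below 1, so $\Omega(J)\le6N$ at every node.

An inner node of depth $d$ therefore has $(3/2)^d/m\le6N$, which bounds the height. If an element of $\Gamma_I$ splits a node $i$ levels below $I$, then $(3/2)^i\le6N$, and so $i<\Delta$. ∎

### 3.2 Certificates

Fix this tree and put $\eta=\varepsilon/(H2^\Delta)$. We call $I$ a *recent ancestor* of $J$ if it is between 1 and $\Delta$ levels above $J$. For a given path, let $Z(J)=\sum_{a\in J}z_a$.

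Let $I$ be a recent ancestor of $J$ with $J\subseteq I^-$, and let $h\in I^+$. Define

$$F_{I,h}(J)=\begin{cases}\eta\,\bigl\lceil\kappa_I(h,J)\,Z(J)/\eta\bigr\rceil&\text{if $J$ is a leaf or is $\Delta$ levels below $I$},\\[2pt] F_{I,h}(J^-)+F_{I,h}(J^+)&\text{otherwise.}\end{cases}\tag{3}$$

In the first case, $\kappa_I(h,J)$ denotes the common value of $\kappa_I(h,a)$ for $a\in J$. It exists by Lemmas 3.1 and 3.2.

Write $F_I(h)=F_{I,h}(I^-)$. This function is non-increasing in $h$, and $F_I(h)=F_I(h+1)$ unless $h\in\Gamma_I$. Each value involves at most $2^\Delta$ roundings, so

$$0\le F_I(h)-\sum_{a\in I^-}\kappa_I(h,a)z_a\le\varepsilon/H. \tag{4}$$

Let $\mathcal V$ consist of 0 and the numbers $\eta\lfloor(1+\varepsilon)^i\rfloor\le2$ with $i\in\mathbb Z_{\ge0}$. Its cardinality is $S=O(\varepsilon^{-1}\log(\Lambda/\varepsilon))$.

A *staircase* for $I$ is a non-increasing function $\sigma_I:I^+\to\mathcal V$ that changes between $h$ and $h+1$ only if $h\in\Gamma_I$. A *corner* is the least $h$ at which a particular value is taken. Each value either has no corner or has one of at most $N+1$ possible corners. There are thus at most $(N+2)^S$ staircases for $I$.

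**Definition 3.3.** A *certificate* for a path consists of a staircase $\sigma_I$ for every inner node $I$, such that:

- **(C1)** $F_I(h)\le\sigma_I(h)$ at every corner $h$ of $\sigma_I$;
- **(C2)** $z_h+\sum_{I:\,h\in I^+}\sigma_I(h)\le1+8\varepsilon$ for every $h\in[m]$.

**Lemma 3.4.** *An $m$-edge path with a certificate has $\rho\le1+8\varepsilon$. An $m$-edge path with $\rho\le1$ has a certificate.*

*Proof.* For fixed $h$, there are at most $H$ nodes $I$ with $h\in I^+$. Their children $I^-$ partition $[h-1]$.

Suppose that a certificate is given. Since $F_I$ is non-increasing, (C1) extends from the corners to every $h\in I^+$. By (2), (4) and $\kappa\le\kappa_I$, the left side of (C2) is then at least $\zeta_h$.

For the second assertion, suppose that $\rho\le1$. By (2), (4) and Lemma 3.1,

$$z_h+\sum_{I:\,h\in I^+}F_I(h)\le e^{2\varepsilon}(1+\varepsilon+m\theta)+\varepsilon\le e^{5\varepsilon}.$$

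For every positive integer $\nu$, some number $\lfloor(1+\varepsilon)^i\rfloor$ lies in $[\nu,(1+\varepsilon)\nu]$. Since $F_I(h)$ is a multiple of $\eta$ and $e^{6\varepsilon}\le1+8\varepsilon\le2$, we can round it up to the nearest element of $\mathcal V$, losing a factor of at most $1+\varepsilon$.

The rounded functions are staircases and satisfy (C1). The left side of (C2) is at most $e^{6\varepsilon}\le1+8\varepsilon$. ∎

### 3.3 Finding a certified path

We search for the path and its certificate together. A *label* of a node $J$ consists of:

1. vertices $u_J,v_J$, representing the start and end of the subpath at the positions in $J$;
2. a multiple $Z(J)$ of $\theta$ in $[0,m]$;
3. a staircase $\sigma_I$ for every recent ancestor $I$;
4. for each such $I$ with $J\subseteq I^-$ and each corner $h$ of $\sigma_I$, a multiple $F_{I,h}(J)$ of $\eta$ in $[0,2]$;
5. a multiple $A(J)$ of $\eta$ in $[0,2]$, representing the contribution to (C2) of all older ancestors.

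A labeling of the tree is *consistent* if the following conditions hold.

- **Root.** Its vertices are $s,t$, and its value of $A$ is 0.
- **Concatenation.** Every inner node $J$ satisfies $u_J=u_{J^+}$, $v_{J^+}=u_{J^-}$, $v_{J^-}=v_J$ and $Z(J)=Z(J^-)+Z(J^+)$.
- **Staircases.** If two of $J,J^-,J^+$ store a staircase for the same node, they store the same one. The numbers in item 4 satisfy (3). For every inner node $J$, we have $F_{J,h}(J^-)\le\sigma_J(h)$ at all corners of $\sigma_J$.
- **Old staircases.** Suppose that an inner node $J$ has an ancestor $I$ exactly $\Delta$ levels above it, with $J\subseteq I^+$. By Lemma 3.2, $\sigma_I$ is constant on $J$, and we require $A(J^-)$ and $A(J^+)$ to equal $A(J)$ plus this constant. At every other inner node they equal $A(J)$.
- **Leaves.** For $J=\{h\}$, the pair $u_Jv_J$ is an edge whose size at position $h$ is $Z(J)\le1$. Moreover, $Z(J)+A(J)+\sum_I\sigma_I(h)\le1+8\varepsilon$, where the sum is over recent ancestors with $h\in I^+$.

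*Proof of Theorem 1.4.* In a consistent labeling, the edges at the leaves form an $s$-$t$ walk. It is a path because $G$ is acyclic. All copies of each staircase agree, and by induction from the leaves, the stored values $Z$ and $F$ are the true ones for this path. Thus (C1) holds.

By induction from the root, $A(J)$ equals $\sum_I\sigma_I(h)$ for every $h\in J$, summed over the ancestors $I$ more than $\Delta$ levels above $J$ with $J\subseteq I^+$. The leaf condition is therefore (C2).

Conversely, an $s$-$t$ path with a certificate gives a consistent labeling. Its numbers are in range, since $F_{I,h}(J)\le F_I(h)\le\sigma_I(h)\le2$, and $A(J)\le2$ by (C2).

Every consistency condition involves only one node and its children. Dynamic programming from the leaves thus finds a consistent labeling, if there is one, by examining all triples of labels at each inner node. By Lemma 3.4, this gives the required path.

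It remains to count the labels. Both $N$ and $1/\eta$ are $(\Lambda/\varepsilon)^{O(1)}$, so each node has at most

$$n^2\Bigl(\frac m\theta+1\Bigr)(N+2)^{S\Delta}\Bigl(\frac2\eta+1\Bigr)^{S\Delta+1}=n^{O(1)}\,2^{O(\varepsilon^{-1}\log^3(\Lambda/\varepsilon))}$$

labels. If $1/\varepsilon\le\sqrt{\log n}$, the last exponent is $O(\sqrt{\log n}\,(\log\log n)^3)=O(\log n)$. Otherwise $\Lambda=O(\varepsilon^{-2})$, and the exponent is $O(\varepsilon^{-1}\log^3(1/\varepsilon))$.

All arithmetic is on rationals of bit length polynomial in the input size and $1/\varepsilon$. Applying Lemma 2.2 and dividing $\varepsilon$ by a constant completes the proof. ∎

## 4 Proof of Theorem 1.5

Both reductions start from a 3-CNF formula with $\nu$ variables and $M$ clauses.

### 4.1 The dependence on the accuracy

We use a discount function whose rate changes at a delay $L$. A suitable change to three consecutive weights is felt locally, and once more $L+1$ positions away. This lets us compare distant choices along a path.

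Let $L=12\nu+2$, $T=12\nu M$, $U=T+L$, $\alpha=1-2/L$ and $\beta=1-1/L$. Define a log-convex discount function by

$$\frac{D(j+1)}{D(j)}=\begin{cases}\alpha&j<L,\\ \beta&L\le j<U,\\ 1&j\ge U.\end{cases}$$

Every $s$-$t$ path will consist of $T$ edges followed by $U$ edges of weight zero. Write $y_a=x_{U+a}$ for $a\in[T]$. Then

$$D(U)\,\rho(P)=\max_{h\in[T]}f_h,\qquad\text{where } f_h=\sum_{a\le h}D(h-a)y_a.$$

**Base weights.** Put $R=3L$, and call $h$ a *test* if $h\equiv4\pmod6$. Choose the weights in increasing order of $h$. At a test, choose $y_h$ so that $f_h=R$. Elsewhere, put $y_h=2$.

Inductively, the terms with $a<h$ contribute at most $\beta R=R-3$ to $f_h$. Hence $y_h\ge3$ at tests, and $f_h\le R-1$ elsewhere.

**Pulses.** A *pulse at $a$* adds $(1,-\alpha-\beta,\alpha\beta)$ to $(y_a,y_{a+1},y_{a+2})$. It changes $f_a$ by 1 and $f_{a+1}$ by $-\beta$. For $2\le j\le T-a$, it changes $f_{a+j}$ by

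$$D(j)-(\alpha+\beta)D(j-1)+\alpha\beta D(j-2).$$

This is zero unless $j=L+1$, when it equals $\gamma=\alpha^L/L\ge1/(16L)$.

Encode bits $b_0,\dots,b_{2\nu M-1}$ as follows. For each $i$ with $b_i=1$, add a pulse at $6i+1$ and subtract $\gamma$ times a pulse at $6i+4$. All weights remain non-negative. Away from the tests, $f_h$ increases by at most 1 and so remains at most $R$. At the tests,

$$f_{6i+4}=R+\gamma\,(b_{i-2\nu}-b_i),$$

where bits with negative index are zero. Thus $\max_hf_h\le R$ if $b_{i-2\nu}\le b_i$ for all $i$, and $\max_hf_h\ge R+\gamma$ otherwise.

**The graph.** Divide the bits into $M$ rounds of length $2\nu$. We allow exactly those strings in which each round $j$ has the form $(p_1,1-p_1,\dots,p_\nu,1-p_\nu)$, for some assignment $p$ satisfying clause $j$.

An acyclic graph of size $O(\nu M)$ generates these strings. Its states record the round, the current variable, and whether the clause is already satisfied. Each choice of a truth value is a path of 12 edges carrying the weights of its two bits. A round can be completed only with its clause satisfied.

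Since the bits come in complementary pairs, the inequalities $b_{i-2\nu}\le b_i$ all hold exactly when every round uses the same assignment. Hence $D(U)\,\mathrm{OPT}\le R$ if the formula is satisfiable, and otherwise

$$D(U)\,\mathrm{OPT}\ge R+\gamma\ge R\Bigl(1+\frac1{48L^2}\Bigr).$$

With $\varepsilon=1/(49L^2)$, an algorithm as in part 1 would decide satisfiability in time $2^{o(\nu)}(\nu M)^{O(1)}$. This contradicts ETH. ∎

### 4.2 Dropping log-convexity

Assume that each clause has exactly three literals, and number the $\ell=3M$ occurrences clause by clause. Let $C_1,\dots,C_Q$ be the pairs of complementary occurrences. We may assume $Q\ge1$. The formula is satisfiable exactly when one occurrence can be chosen from each clause without choosing both members of any $C_j$.

Put $T=(Q+1)\ell$ and $h_j=T+(j+1)\ell$ for $j\in[Q]$. Occurrence $i$ is assigned position $T+i$. The differences $h_j-(T+i)$, for $j\in[Q]$ and $i\in[\ell]$, are distinct and lie in $[T-1]$.

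For an integer $B\ge2$, define a function $E$ as follows.

- For $d<T$, put $E(d)=B$ if $d=h_j-(T+i)$ for some $j$ and $i\in C_j$. Otherwise put $E(d)=1$.
- For $d\ge T$, put $E(d)=1$ if $d$ is one of the $h_j$. Otherwise put $E(d)=B$.

Then $D(d)=E(d)/B^d$ is a discount function.

Every $s$-$t$ path has $h_Q$ edges. The three positions of each clause are covered by a bundle of three paths, one for each of its occurrences. The path for occurrence $i$ has weight $B^{-(T+i)}$ at position $T+i$. All other weights are zero.

A chosen occurrence at position $a\le h$ contributes $E(h-a)/E(h)$ to $\zeta_h$. Thus $\zeta_h\le M$ unless $h$ is some $h_j$. If $n_j$ members of $C_j$ are chosen, then $\zeta_{h_j}=M+(B-1)n_j$.

Consequently, $\mathrm{OPT}\le B+M$ for satisfiable formulas, and $\mathrm{OPT}\ge2B-1$ otherwise. Taking $B$ to be a sufficiently large constant multiple of $M$ makes the ratio exceed any given constant below 2. ∎

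## 5 Conclusion and further work

Assume FPT ≠ W[1]. Among polynomial-time computable log-convex discount functions, motivating paths can be found in polynomial time exactly for the eventually exponential ones. An FPTAS exists exactly for those satisfying a linear recurrence (Theorem 1.3). Log-convexity alone gives an approximation scheme whose polynomial degree does not depend on the accuracy (Theorem 1.4).

Two questions remain. First, Theorems 1.4 and 1.5 leave the exponent in the running time between $1/\sqrt\varepsilon$ and roughly $1/\varepsilon$. Our lower bound chooses $D$ together with the instance, so the hyperbolic agent may admit a faster scheme.

Second, for which discount functions is there a pseudo-polynomial algorithm for every fixed number of branching vertices, as there is for Akerlof's agent [6]? Theorem 1.3 shows that finite order is necessary unless FPT = W[1]. We do not know whether it is sufficient.
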